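\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Forcing strong convergence of the forward-backward splitting algorithm with a variable metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The variable metric forward-backward splitting algorithm converges weakly in real Hilbert spaces, and its strong convergence has so far required extra assumptions on the problem. We ask whether the choice of the metrics alone can make it converge strongly, and we prove that it can. Arbitrarily small rank-one or diagonal updates, computed from the iterates and compatible with the usual hypotheses, give strong convergence for every solvable problem. We also determine exactly how much the metric has to move. Suppose that its total variation in Hilbert's projective distance is at most $V$ and that the starting point lies within $R$ of a solution. In infinite dimension, the optimal worst-case limiting error of deterministic rules is then $R/\sqrt{1+V}$. Consequently, strong convergence can be forced subject to $\|U_{k+1}-U_k\|\le\varepsilon_k$ if and only if $\sum_k\varepsilon_k=+\infty$. No admissible sequence of metrics fixed in advance works for all problems. We apply the results to fixed point, variational inequality and split feasibility problems.

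\section{Introduction}

Throughout this paper, $H$ is a real Hilbert space, $A:H\to2^H$ is maximal monotone, and $B:H\to H$ is $\beta$-cocoercive with $\beta>0$. We consider the monotone inclusion
\begin{equation}\label{problem}
0\in Ax+Bx,
\end{equation}
and we always assume that its solution set $\Omega$ is nonempty. The standard method for (\ref{problem}) is forward-backward splitting \cite{LM}. Combettes \cite{C04} proved its weak convergence with variable step sizes, errors and relaxation parameters in $(0,1]$. Combettes and Yamada \cite{CY} allowed larger relaxation parameters. Combettes and V\~u \cite{CV14} let the scalar product vary as well. Their algorithm is
\begin{equation}\label{algorithm}
\left\{
\begin{aligned}
y_k&=x_k-\gamma_kU_k(Bx_k+b_k),\\
x_{k+1}&=x_k+\lambda_k\big(J_{\gamma_kU_kA}(y_k)+a_k-x_k\big).
\end{aligned}
\right.
\end{equation}
Here $a_k,b_k$ are errors, and the self-adjoint operators $U_k$ satisfy
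\begin{equation}\label{metric-condition}
\alpha I\preceq U_k\preceq\mu I,\qquad (1+\eta_k)U_{k+1}\succeq U_k
\end{equation}
for some $0<\alpha\le\mu$ and a summable sequence $\eta_k\ge0$. Cui, Tang and Zhu \cite{CTZ} extended the analysis of (\ref{algorithm}) to the range
\begin{equation}\label{range}
0<\gamma_k<\frac{2\beta}{\|U_k\|},\qquad 0<\lambda_k<2-\frac{\gamma_k\|U_k\|}{2\beta}.
\end{equation}
Their first theorem keeps $\lambda_k$ away from the ends of this range. Their second theorem asks instead for the divergence of a series. In return it assumes, among other things, that the step sizes have summable variation and that
\begin{equation}\label{pointwise}
\sum_{k}\|U_k^{-1}x-U_{k+1}^{-1}x\|<+\infty\quad\text{for every }x\in H.
\end{equation}
Further weak convergence theorems with variable metrics can be found in \cite{Salzo,Glaudin,SO}.

Strong convergence of (\ref{algorithm}) is known under additional assumptions on the problem. For instance, it holds if $A$ or $B$ is demiregular on $\Omega$, or if $\Omega$ has interior points and the metrics also satisfy the reverse of the second condition in (\ref{metric-condition}) \cite[Theorem 4.1]{CV14}. For $U_k=I$ it fails in general, as shown by the line of counterexamples due to Genel and Lindenstrauss \cite{GL}, Baillon \cite{Baillon}, G\"uler \cite{Guler} and Hundal \cite{Hundal}. Recent counterexamples concern Ces\`aro means of alternating projections \cite{BT} and the Douglas--Rachford algorithm \cite{BLW}. The established remedies change the algorithm. They add an anchor or a Tikhonov term \cite{Halpern,BCM}, or they project the starting point onto an intersection of half-spaces \cite{SS,BC01}.

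In the works on (\ref{algorithm}), the metric serves to speed up the method or to simplify the resolvent, and the analysis shows that its variation does no harm. We ask whether it can do more: \emph{can the metrics be chosen, within (\ref{metric-condition}), so that the unmodified algorithm converges strongly for every problem?} We have not found this question in the literature. Our answer has three parts.

\begin{itemize}
\item[(1)] They can. Any sequence satisfying (\ref{metric-condition}) admits an arbitrarily small adaptive correction which makes (\ref{algorithm}) strongly convergent (Theorem \ref{strong}). The result covers errors and the range (\ref{range}), under a divergent series condition and with no assumption on the variation of the step sizes.
\item[(2)] If the total variation of the metrics is limited to $V$, the optimal worst-case limiting error in infinite dimension is exactly $R/\sqrt{1+V}$, where $R$ bounds the initial distance to $\Omega$ (Theorem \ref{minimax}). This gives a necessary and sufficient condition on the size of the updates (Corollary \ref{dichotomy}).
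\item[(3)] The metrics must depend on the run. Every admissible sequence fixed in advance fails on some smooth convex minimization problem (Theorem \ref{oblivious}).
\end{itemize}

The reason for (1) is that (\ref{metric-condition}) is one-sided. It lets the norm $\|\cdot\|_{U_k^{-1}}$ decrease by a fixed amount in infinitely many orthogonal directions. A sequence which converges weakly but not strongly keeps entering new directions. If the norm is lowered along each of them as it appears, the distance to a solution drops each time, and this cannot go on forever.

Several of our tools are borrowed. The convergence proof uses the variable metric quasi-Fej\'er framework of \cite{CV13}, and our rank-one update has the form of Shor's space dilation \cite{Shor}. The lower bounds use the resisting oracle technique of Nemirovsky and Yudin \cite{NY}, with a smoothing step in the spirit of \cite{GN}. Turning a trajectory through successive coordinate planes with little loss of norm is the idea behind the counterexamples in \cite{GL,Baillon,Hundal}.

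Section 2 fixes the notation and collects auxiliary facts. Section 3 constructs the metrics and proves strong convergence. Section 4 proves (2) and (3). Section 5 contains applications, and Section 6 concludes the paper.

\section{Preliminaries}

We follow the terminology of \cite{BC}. In particular, $J_A=(I+A)^{-1}$, and $\beta$-cocoercivity means that $\langle x-y,Bx-By\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. For bounded self-adjoint operators, $U\succeq U'$ means that $U-U'$ is positive semidefinite. For $W\succeq0$ we put
\[
\|x\|_W=\langle Wx,x\rangle^{1/2},\qquad d_W(x,C)=\inf_{z\in C}\|x-z\|_W,\qquad d=d_I.
\]
A \emph{metric} is a bounded self-adjoint operator $U$ with $U\succeq\alpha I$ for some $\alpha>0$. We always write $W_k=U_k^{-1}$. The operator $x\mapsto\langle u,x\rangle u$ is denoted by $u\otimes u$, and $t_+=\max\{t,0\}$.

\begin{lemma}[{\cite[Lemmas 3.2 and 3.3]{CTZ}}]\label{averaged}
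Let $U$ be a metric, let $0<\gamma<2\beta/\|U\|$, and let $T=J_{\gamma UA}(I-\gamma UB)$. Then the fixed point set of $T$ is $\Omega$, and $T$ is $\frac{2\beta}{4\beta-\gamma\|U\|}$-averaged for $\|\cdot\|_{U^{-1}}$. Hence, for $x\in H$, $z\in\Omega$ and $\lambda>0$,
\[
\|x+\lambda(Tx-x)-z\|_{U^{-1}}^2\le\|x-z\|_{U^{-1}}^2-\lambda\Big(2-\frac{\gamma\|U\|}{2\beta}-\lambda\Big)\|x-Tx\|_{U^{-1}}^2 .
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 5.31]{BC}}]\label{sequence}
Let $u_k,\eta_k,\xi_k\ge0$ satisfy $u_{k+1}\le(1+\eta_k)u_k+\xi_k$ and $\sum_k(\eta_k+\xi_k)<+\infty$. Then $\{u_k\}$ converges.
\end{lemma}

For a continuous convex function $g:H\to[0,+\infty)$ we use the scaled Moreau envelope
\begin{equation}\label{envelope}
f_g(x)=\frac1{4\beta}\min_{p\in H}\Big(g(p)+\frac12\|x-p\|^2\Big).
\end{equation}
The minimum is attained only at $p=\prox_gx$. The function $f_g$ is convex and has the same zeros as $g$. Its gradient is $(I-\prox_g)/(4\beta)$, which is $4\beta$-cocoercive and hence $\beta$-cocoercive \cite[Chapter 12]{BC}. It is immediate from the definition that
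\begin{equation}\label{same-prox}
g'\ge g\ \text{ and }\ g'(\prox_gx)=g(\prox_gx)\quad\Longrightarrow\quad \prox_{g'}x=\prox_gx .
\end{equation}

A scalar factor in $U_k$ can be absorbed into $\gamma_k$. We therefore measure changes of metric in a way that ignores such factors.

\begin{definition}
Hilbert's projective distance between two metrics is
\[
\Delta(U,U')=\min\{\log(t/s): s,t>0,\ sU\preceq U'\preceq tU\}.
\]
The \emph{variation} of a sequence $\{U_k\}$ is $\sum_k\Delta(U_k,U_{k+1})$.
\end{definition}

Thus $\Delta(U,U')$ is the logarithm of the condition number of $U^{-1/2}U'U^{-1/2}$. If $U,U'\succeq\alpha I$, each of them is at most $1+\|U-U'\|/\alpha$ times the other, so
\begin{equation}\label{delta-norm}
\Delta(U,U')\le2\|U-U'\|/\alpha .
\end{equation}

When $\dim H=\infty$, let $\sigma(U)$ be the largest point of the essential spectrum of a metric $U$. It equals the supremum of $\limsup_n\langle Uu_n,u_n\rangle$ over all weakly null sequences of unit vectors. By Weyl's criterion, some such sequence satisfies $Uu_n-\sigma(U)u_n\to0$.

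\begin{lemma}\label{normalized}
Let $\dim H=\infty$, let $U,U'$ be metrics, and put $N=\sigma(U)U^{-1}$ and $N'=\sigma(U')U'^{-1}$.

\noindent\emph{(i)} $\exp(-\Delta(U,U'))N\preceq N'\preceq\exp(\Delta(U,U'))N$.

\noindent\emph{(ii)} For every finite set $F\subset H$ and every $\zeta>0$, there is a unit vector $e\perp F$ with $\|e\|_N^2\le1+\zeta$ and $\|e\|_{N^{-1}}^2\le1+\zeta$.
\end{lemma}

\begin{proof}
(i) If $sU\preceq U'\preceq tU$, then $s\sigma(U)\le\sigma(U')\le t\sigma(U)$ and $t^{-1}U^{-1}\preceq U'^{-1}\preceq s^{-1}U^{-1}$.

(ii) The sequence given by Weyl's criterion satisfies $N^{-1}u_n-u_n\to0$, and hence $Nu_n-u_n\to0$. Its projection onto the span of $F$ tends to zero. Take for $e$ the normalized projection of $u_n$ onto $F^\perp$, with $n$ large.
\end{proof}

\section{Strong convergence with an adaptive metric}

Fix $\theta>0$ and a sequence $\{\varepsilon_k\}\subset[0,1]$. We maintain operators $0\preceq Q_k^j\preceq I$, one for each level $j=1,2,\dots$, starting from $Q_0^j=I$. Level $j$ reacts to new directions of squared length at least $1/j$. Once $x_{k+1}$ is known, let
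\begin{equation}\label{level}
j_k=\min\{j\ge1:\langle Q_k^jx_{k+1},x_{k+1}\rangle\ge1/j\}.
\end{equation}
Only finitely many $Q_k^j$ will differ from $I$, so $j_k$ is finite unless $x_{k+1}=0$. In that case we put $j_k=+\infty$ and change nothing. Otherwise, write $Q=Q_k^{j_k}$ and choose a self-adjoint operator $E_k$ of finite rank with
\begin{equation}\label{piece}
0\preceq E_k\preceq Q,\qquad \langle E_kx_{k+1},x_{k+1}\rangle\ge\tfrac12\langle Qx_{k+1},x_{k+1}\rangle .
\end{equation}
Then set
\begin{equation}\label{update}
Q_{k+1}^{j_k}=Q-\varepsilon_kE_k,\qquad Q_{k+1}^j=Q_k^j\quad(j\ne j_k).
\end{equation}
The correction to the metric and its decrements are
\begin{equation}\label{correction}
S_k=\theta\sum_{j\ge1}2^{-j}Q_k^j,\qquad D_k=S_k-S_{k+1}.
\end{equation}
Clearly $0\preceq S_{k+1}\preceq S_k\preceq\theta I$ and $\|D_k\|\le\theta\varepsilon_k$.

There are two natural choices in (\ref{piece}). The \emph{rank-one update} is
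\[
E_k=\frac{Qx_{k+1}\otimes Qx_{k+1}}{\langle Qx_{k+1},x_{k+1}\rangle},
\]
for which $E_k\preceq Q$ is the Cauchy--Schwarz inequality. In $H=\ell^2$, the \emph{diagonal update} is $E_k=P_nQ$. Here $P_n$ projects onto the first $n$ coordinates, and $n$ is the least integer for which (\ref{piece}) holds. With this choice all $Q_k^j$ are diagonal.

The first lemma does not involve the algorithm.

\begin{lemma}\label{compactness}
Let $\{x_k\}$ be a bounded sequence, and define $j_k,S_k,D_k$ by (\ref{level})--(\ref{correction}). Suppose that $\sum_k\|x_{k+1}-z\|_{D_k}^2<+\infty$ for some $z\in H$. Then:

\noindent\emph{(i)} $m_j:=\sum_{k:\,j_k=j}\varepsilon_k$ is finite for every integer $j\ge1$;

\noindent\emph{(ii)} if $j_{k_n}\to+\infty$, then $\{x_{k_n+1}\}$ has a strongly convergent subsequence;

\noindent\emph{(iii)} $\{S_k\}$ converges in operator norm, and $\sum_k\|D_kx\|<+\infty$ for every $x\in H$.
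\end{lemma}

\begin{proof}
(i) Telescoping gives $\sum_k\|z\|_{D_k}^2\le\theta\|z\|^2$. Hence $\Sigma:=\sum_k\|x_{k+1}\|_{D_k}^2$ is finite. If $j_k=j$, then $D_k=\theta2^{-j}\varepsilon_kE_k$, and so $\|x_{k+1}\|_{D_k}^2\ge\theta2^{-j}\varepsilon_k/(2j)$. Therefore
\begin{equation}\label{mass}
\theta2^{-j}m_j\le2j\Sigma .
\end{equation}

(ii) By (i), the series $G^j=\sum_{k:\,j_k=j}\varepsilon_kE_k$ converges in operator norm. Thus $G^j$ is compact, and $0\preceq I-G^j\preceq Q_k^j\preceq I$ for every $k$. If $j_k>j$, the definition of $j_k$ gives
\[
\|x_{k+1}-G^jx_{k+1}\|^2\le\langle(I-G^j)x_{k+1},x_{k+1}\rangle\le\langle Q_k^jx_{k+1},x_{k+1}\rangle<1/j .
\]
So, for each $j$, all but finitely many terms $x_{k_n+1}$ lie within $j^{-1/2}$ of the relatively compact set $\{G^jx_k:k\ge0\}$. Hence $\{x_{k_n+1}\}$ is totally bounded.

(iii) For each $j$ we have $Q_k^j\to I-G^j$ in norm, so $\{S_k\}$ converges in norm. Moreover, $\|D_kx\|\le\|D_k\|^{1/2}\|x\|_{D_k}$. The Cauchy--Schwarz inequality and (\ref{mass}) yield
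\[
\sum_{k:\,j_k=j}\|D_kx\|\le(\theta2^{-j}m_j)^{1/2}(\theta2^{-j})^{1/2}\|x\|\le(2\theta\Sigma\,j2^{-j})^{1/2}\|x\| ,
\]
and the right side is summable over $j$.
\end{proof}

We now add the correction to an arbitrary reference sequence $\{\bar U_k\}$. The case $\bar U_k=I$ is already of interest.

\begin{theorem}\label{strong}
Let $\{\bar U_k\}$, $\{\gamma_k\}$ and $\{\lambda_k\}$ satisfy (\ref{metric-condition}) and (\ref{range}) with $\bar U_k$ in place of $U_k$. Suppose that $\sum_k\lambda_k(\|a_k\|+\|b_k\|)<+\infty$ and
\begin{equation}\label{divergence}
\sum_k\min\{\varepsilon_k,\gamma_k^2\omega_k\}=+\infty,\quad\text{where }\ \omega_k=\lambda_k\Big(2-\frac{\gamma_k\|\bar U_k\|}{2\beta}-\lambda_k\Big).
\end{equation}
Let $x_0\in H$, and run (\ref{algorithm}) with
\[
U_k=(\bar U_k^{-1}+S_k)^{-1},
\]
where $S_k$ is obtained from the iterates by (\ref{level})--(\ref{correction}). Then:

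\noindent\emph{(i)} $\{U_k\}$ satisfies (\ref{metric-condition}) and (\ref{range}), with the same $\mu$ and $\eta_k$, and with $\alpha/(1+\alpha\theta)$ in place of $\alpha$;

\noindent\emph{(ii)} $\{x_k\}$ converges strongly to a point of $\Omega$;

\noindent\emph{(iii)} if $\{\bar U_k\}$ satisfies (\ref{pointwise}), or converges in operator norm, then so does $\{U_k\}$.
\end{theorem}

\begin{proof}
(i) We have $\bar U_k^{-1}\preceq W_k\preceq(\alpha^{-1}+\theta)I$. In particular, $\|U_k\|\le\|\bar U_k\|$. Also,
\begin{equation}\label{gain}
W_{k+1}+D_k=\bar U_{k+1}^{-1}+S_k\preceq(1+\eta_k)W_k .
\end{equation}
Since $D_k\succeq0$ and inversion reverses the order, (i) follows.

(ii) Put $T_k=J_{\gamma_kU_kA}(I-\gamma_kU_kB)$ and $r_k=x_k-T_kx_k$. The resolvent is nonexpansive for $\|\cdot\|_{W_k}$. Hence
\[
x_{k+1}=x_k-\lambda_kr_k+u_k,\qquad \|u_k\|_{W_k}\le\xi_k:=\lambda_k\big(\|a_k\|_{W_k}+\gamma_k\|b_k\|_{U_k}\big).
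\]
As $\gamma_k\le2\beta/\alpha$, the sequence $\{\xi_k\}$ is summable. Let $z\in\Omega$. By Lemma \ref{averaged} and $\|U_k\|\le\|\bar U_k\|$,
\begin{equation}\label{one-step}
\|x_k-\lambda_kr_k-z\|_{W_k}^2\le\|x_k-z\|_{W_k}^2-\omega_k\|r_k\|_{W_k}^2 .
\end{equation}
Together with (\ref{gain}), this gives $\|x_{k+1}-z\|_{W_{k+1}}\le(1+\eta_k)(\|x_k-z\|_{W_k}+\xi_k)$. By Lemma \ref{sequence},
\begin{equation}\label{fejer}
\lim_k\|x_k-z\|_{W_k}\ \text{ exists for every }z\in\Omega .
\end{equation}
In particular, $\{x_k\}$ is bounded. We use (\ref{gain}) and (\ref{one-step}) again, now keeping all the terms. For a constant $M$ independent of $k$,
\[
\|x_{k+1}-z\|_{W_{k+1}}^2+\|x_{k+1}-z\|_{D_k}^2+\omega_k\|r_k\|_{W_k}^2\le\|x_k-z\|_{W_k}^2+M(\eta_k+\xi_k).
\]
Summation yields
\begin{equation}\label{sums}
\sum_k\|x_{k+1}-z\|_{D_k}^2<+\infty,\qquad\sum_k\omega_k\|r_k\|^2<+\infty .
\end{equation}
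Thus Lemma \ref{compactness} applies.

Fix $n\ge1$. The terms of the series (\ref{divergence}) with $j_k\le n$ have a finite sum, by Lemma \ref{compactness}(i). So do the terms with $\|r_k\|\ge\gamma_k/n$, by (\ref{sums}). Since the series diverges, infinitely many indices belong to neither group. We can therefore choose $k_1<k_2<\cdots$ with
\[
j_{k_n}>n,\qquad \|r_{k_n}\|<\gamma_{k_n}/n .
\]
By Lemma \ref{compactness}(ii), after passing to a subsequence, $x_{k_n+1}\to\bar x$ strongly for some $\bar x$. Since $r_{k_n}\to0$ and $u_k\to0$, both $x_{k_n}$ and $T_{k_n}x_{k_n}$ tend to $\bar x$. The definition of the resolvent gives
\[
\gamma_{k_n}^{-1}W_{k_n}r_{k_n}-Bx_{k_n}\in A(T_{k_n}x_{k_n}).
\]
The left side tends to $-B\bar x$, and the graph of $A$ is closed. Hence $\bar x\in\Omega$. For $z=\bar x$ the limit in (\ref{fejer}) is zero, so $x_k\to\bar x$.

(iii) This follows from Lemma \ref{compactness}(iii).
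\end{proof}

\begin{remark}
If $\varepsilon_k=1$ and $\inf_k\gamma_k>0$, then (\ref{divergence}) reduces to $\sum_k\omega_k=+\infty$. This is the series condition of \cite[Theorem 3.2]{CTZ} for the reference metrics. With the correction, the convergence is strong and the variation assumptions of that theorem are not needed.
\end{remark}

\begin{remark}
Let $\bar U_k=I$, and let $\gamma_k$ and $\lambda_k$ be constant. We may take $\varepsilon_k=1$ on an arbitrarily sparse infinite set of indices and $\varepsilon_k=0$ elsewhere. With rank-one updates, $U_k$ is then a multiple of $I$ plus an operator whose rank grows as slowly as we wish. The origin is not an anchor: if $x_0\in\Omega$ and there are no errors, the iterates do not move.
\end{remark}

\section{The amount of variation that is needed}

In this section $\dim H=\infty$, the constant $\beta$ is fixed, and $a_k=b_k=0$. The starting point is also fixed, and we take it as the origin.

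\begin{definition}
An \emph{admissible rule} is a sequence of maps which determine $(U_k,\gamma_k,\lambda_k)$ from $x_0,Bx_0,\dots,x_k,Bx_k$. We require that (\ref{metric-condition}), (\ref{range}) and $h_k:=\lambda_k\gamma_k\ge\underline h$ hold in every run, where $\alpha$, $\mu$, $\{\eta_k\}$ and $\underline h>0$ depend only on the rule. For $V\ge0$, let $\mathcal R_V$ be the set of admissible rules whose metrics have variation at most $V$ in every run.
\end{definition}

No continuity or computability is required of these maps. Note that (\ref{range}) implies
\begin{equation}\label{effective-step}
h_k\|U_k\|\le2\beta .
\end{equation}

We will build a problem while the rule is running. The next lemma lets us shrink the solution set without changing what the rule has already seen.

\begin{lemma}\label{hiding}
Let $K_1\supset\dots\supset K_{j+1}$ be nonempty closed convex sets, and let $w_1,\dots,w_j\in(0,1]$. Write $g_l=\max_{i\le l}w_id(\cdot,K_i)^2$. If $F$ is a finite set disjoint from $K_j$, then there is $w_{j+1}\in(0,1]$ such that, for all $x\in F$,
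\[
g_{j+1}(\prox_{g_j}x)=g_j(\prox_{g_j}x),\qquad \prox_{g_{j+1}}x=\prox_{g_j}x .
\]
\end{lemma}

\begin{proof}
Since $0\le g_j\le d(\cdot,K_j)^2$, we have $\partial g_j=\{0\}$ on $K_j$. Let $x\in F$ and $p=\prox_{g_j}x$. Then $x-p\in\partial g_j(p)$, so $p\in K_j$ would force $x=p\in K_j$. Hence $g_j(p)>0$. Choose $w_{j+1}$ so small that $w_{j+1}d(p,K_{j+1})^2\le g_j(p)$ for these finitely many $p$, and apply (\ref{same-prox}).
\end{proof}

Given orthonormal vectors $e_1,\dots,e_m$ and numbers $s_1,\dots,s_m$, we write
\[
Z_m=\{x:\langle x,e_i\rangle=s_i\text{ for }i\le m\},\qquad C_m=Z_m+[0,+\infty)e_m .
\]
The following construction moves the iterates from $C_{m-1}$ to $C_m$, approximately, by steps which bring them hardly any closer to $Z_m$.

\begin{lemma}\label{construction}
Let an admissible rule and $\zeta\in(0,1)$ be given. Put $\zeta_m=2^{-m}\zeta$, $\Pi=\prod_k(1+\eta_k)$ and $c=6\Pi/\alpha$. Let $e_1$ be a unit vector, $s_1=\zeta_1$ and $t_1=0$.

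One can generate $\{x_k\}$ and $\{U_k\}$ in phases $m=2,3,\dots$, with phase $m$ leading from time $t_{m-1}$ to a time $t_m>t_{m-1}$, as follows. At the start of phase $m$, knowing $x_k$ and $U_k$ for $k\le t_{m-1}$, we are free to prescribe a unit vector $e_m\perp e_1,\dots,e_{m-1}$, a number $s_m$, and a lower bound for $t_m$. Whatever these choices are:

\noindent\emph{(i)} up to time $t_m$, the sequences are a run of the rule on a solvable problem, and $d(x_{t_m},C_m)\le\zeta_m$;

\noindent\emph{(ii)} for $t_{m-1}\le k<t_m$ there are numbers $\ell_k\ge0$, with sum at most $c\zeta_{m-1}^2$, such that
\[
d_{W_k}(x_{k+1},Z_m)^2\ge d_{W_k}(x_k,Z_m)^2-\ell_k ;
\]

\noindent\emph{(iii)} if $\sum_ms_m^2<+\infty$, the whole sequences are the run of the rule for $A=0$ and $B=\nabla f$, where $f$ is convex and $\nabla f$ is $\beta$-cocoercive. For this problem, $\Omega=\bigcap_mZ_m$ and $d(0,\Omega)^2=\sum_ms_m^2$.
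\end{lemma}

\begin{proof}
We construct sets $K_1\supset K_2\supset\cdots$ and functions $g_j$ as in Lemma \ref{hiding}, and we maintain the following property. If $K_j$ is the latest set, then all iterates so far lie outside $K_j$, and they are the run of the rule for $A=0$ and $B=\nabla f_{g_j}$. We begin with $K_1=C_1$ and $w_1=1$. The property holds because $d(0,C_1)=\zeta_1>0$.

\emph{Step 1: the sets of phase $m$.} For $\varphi\in[0,\pi]$, let
\[
K(\varphi)=Z_m+\{r(\sin\psi\,e_{m-1}+\cos\psi\,e_m): r\ge0,\ 0\le\psi\le\varphi\}.
\]
These sets are closed and convex, with $K(\pi)=C_{m-1}$ and $K(0)=C_m$. The projection of $x$ onto $K(\varphi)$ is within $d(x,Z_m)$ of $Z_m$. Rotating it about $Z_m$ shows that
\begin{equation}\label{rotation}
d(x,K(\varphi'))\le d(x,K(\varphi))+(\varphi-\varphi')\,d(x,Z_m)\qquad(0\le\varphi'\le\varphi).
\end{equation}

The phase consists of $n$ stages, where $n\ge1/\zeta_m$ is chosen in Step 3. Stage $i$ appends the set $K=K(\pi-i\pi/n)$ to the list. Its weight is given by Lemma \ref{hiding}, with $F$ the set of all iterates so far, including the current one. Let $f$ be the envelope (\ref{envelope}) of the resulting function. The gradients at the points of $F$ have not changed, so the run so far is also a run for $\nabla f$. We continue it,
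\[
x_{k+1}=x_k-h_kU_k\nabla f(x_k),
\]
for at least one step, and stop at a time when $d(x_k,K)\le1/n$. In the last stage this time is $t_m$, and we take it beyond the prescribed lower bound.

\emph{Step 2: one stage.} By (\ref{effective-step}), the map $h_kU_k\nabla f$ is $\frac12$-Lipschitz. So $I-h_kU_k\nabla f$ is injective. It fixes every point of $K$, and therefore the iterates stay outside $K$.

Let $p\in K$. By (\ref{effective-step}) and $4\beta$-cocoercivity, $h_k\|\nabla f(x_k)\|_{U_k}^2\le\langle\nabla f(x_k),x_k-p\rangle$. Expanding the square and using $W_{k+1}\preceq(1+\eta_k)W_k$, we get
\begin{equation}\label{stage-fejer}
\frac{\|x_{k+1}-p\|_{W_{k+1}}^2}{1+\eta_k}\le\|x_k-p\|_{W_k}^2-h_k\langle\nabla f(x_k),x_k-p\rangle .
\end{equation}
Let $t$ be the starting time of the stage, take for $p$ the projection of $x_t$ onto $K$, and put $\ell_k=2h_k\langle\nabla f(x_k),x_k-p\rangle\ge0$. However long the stage lasts, (\ref{stage-fejer}) shows that the iterates remain bounded and that
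\begin{equation}\label{stage-loss}
\sum_{k\text{ in the stage}}\ell_k\le\frac{2\Pi}{\alpha}\,d(x_t,K)^2 .
\end{equation}
By convexity, $2\underline hf(x_k)\le\ell_k$. So $f(x_k)\to0$ if the stage is continued indefinitely. The functions $f$ and $d(\cdot,K)$ are continuous, depend only on the $m$ coordinates $\langle x,e_i\rangle$, and have the same zeros. Hence $d(x_k,K)\to0$ as well, and the stage can be stopped as described. This proves (i).

Now let $z\in Z_m$. For every set $K_i$ in the list, $K_i-z$ is a convex cone containing $p-z$. Thus $K_i+(p-z)\subset K_i$. It follows that $f(x+p-z)\le f(x)$ for all $x$, and so $\langle\nabla f(x),p-z\rangle\le0$. Consequently,
\[
\|x_{k+1}-z\|_{W_k}^2\ge\|x_k-z\|_{W_k}^2-2h_k\langle\nabla f(x_k),x_k-z\rangle\ge\|x_k-z\|_{W_k}^2-\ell_k .
\]
Taking the infimum over $z\in Z_m$ gives the inequality in (ii).

\emph{Step 3: the choice of $n$.} For $p\in Z_m$, inequality (\ref{stage-fejer}) holds in all stages of the phase. Throughout the phase we therefore have
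\[
d(x_k,Z_m)\le M:=(\Pi\mu/\alpha)^{1/2}\,d(x_{t_{m-1}},Z_m),
\]
and $M$ does not depend on $n$. By (\ref{rotation}), the distance $d(x_t,K)$ in (\ref{stage-loss}) is at most $\zeta_{m-1}+\pi M/n$ in the first stage, and at most $(1+\pi M)/n$ in the others. The squares of these distances add up to at most $2\zeta_{m-1}^2+2(1+\pi M)^2/n$. We choose $n$ so large that this is at most $3\zeta_{m-1}^2$. Then (\ref{stage-loss}) completes the proof of (ii).

\emph{Step 4: the limit problem.} Suppose that $\sum_ms_m^2<+\infty$. Since $Z_m\subset C_m\subset Z_{m-1}$, we have $Z:=\bigcap_mZ_m=\bigcap_jK_j$. The point of least norm in $Z$ is $\sum_ms_me_m$. The function $g=\sup_jg_j$ is convex and satisfies $0\le g\le d(\cdot,Z)^2$. It is therefore continuous, and its zero set is $Z$.

Fix $k$, and let $g_j$ be the function in use when $x_k$ was generated ($j=1$ if $k=0$). By the choice of the weights, all later functions, and hence $g$, agree with $g_j$ at $\prox_{g_j}x_k$. By (\ref{same-prox}), $\nabla f_g(x_k)=\nabla f_{g_j}(x_k)$. Thus (iii) holds with $f=f_g$.
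\end{proof}

We can now compute what a given amount of variation achieves.

\begin{theorem}\label{minimax}
Let $R>0$ and $0\le V<+\infty$. Then
\[
\inf_{\mathcal R_V}\ \sup_{(A,B):\ d(x_0,\Omega)\le R}\ \limsup_{k\to+\infty}d(x_k,\Omega)=\frac{R}{\sqrt{1+V}} .
\]
The value is the same if the supremum is restricted to problems in which $A=0$ and $B$ is the gradient of a convex function.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\delta=R/\sqrt{1+V}$, $\theta>0$ and $n=\lfloor V/\theta\rfloor$. We use a single level. Take $\gamma_k=\beta$, $\lambda_k=1$ and $W_k=I+\theta Q_k$, where $Q_0=I$. If $\|Q_kx_{k+1}\|\ge\delta$ and fewer than $n$ updates have been made, put
\[
Q_{k+1}=Q_k-u\otimes u,\qquad u=Q_kx_{k+1}/\|Q_kx_{k+1}\| .
\]
Otherwise put $Q_{k+1}=Q_k$. Each $Q_k$ is an orthogonal projection, and the vectors $u$ of the successive updates are orthonormal. Each update contributes $\log(1+\theta)\le\theta$ to the variation. So this rule belongs to $\mathcal R_V$. Consider any problem with a solution $z$ such that $\|z\|\le R$.

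Suppose first that fewer than $n$ updates occur. Then $Q_k=Q$ and $\|Qx_k\|<\delta$ for all large $k$. From some point on, the algorithm iterates a single averaged operator with fixed point set $\Omega$. Hence $x_k$ converges weakly to some $\bar x\in\Omega$ \cite[Section 5.2]{BC}. Since $I-Q$ has finite rank,
\[
\limsup_k\|x_k-\bar x\|^2=\limsup_k\|Qx_k-Q\bar x\|^2=\limsup_k\|Qx_k\|^2-\|Q\bar x\|^2\le\delta^2 .
\]

Suppose next that $n$ updates occur, at times $k_1,\dots,k_n$ and with vectors $u_1,\dots,u_n$. By Lemma \ref{averaged}, the steps of the algorithm do not increase the current distance to $z$. The $i$th update lowers its square by $\theta\langle x_{k_i+1}-z,u_i\rangle^2$. We have $\langle x_{k_i+1},u_i\rangle\ge\delta$ and $\sum_i\langle z,u_i\rangle^2\le R^2$. The triangle inequality in $\mathbb R^n$ therefore gives, for all large $k$,
\[
\|x_k-z\|^2\le\|x_k-z\|_{W_k}^2\le(1+\theta)R^2-\theta\big(\delta\sqrt n-R\big)_+^2 .
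\]
The right side does not depend on the problem. As $\theta\to0$, it tends to $R^2-V\delta^2=\delta^2$. This proves the upper bound.

\emph{Lower bound.} Fix a rule in $\mathcal R_V$ and a number $0<\delta<R/\sqrt{1+V}$. With $c$ as in Lemma \ref{construction}, choose $\zeta\in(0,1)$ such that
\begin{equation}\label{zeta}
\zeta^2+(1+\zeta)\big((1+V)\delta^2+\mu c\zeta^2\big)\le R^2 .
\end{equation}
We apply that lemma, choosing each $s_m$ so as to restore the distance which the rule removed in the preceding phase. Put
\[
N_k=\sigma(U_k)W_k,\qquad \rho_m=d_{N_{t_m}}(x_{t_m},Z_m)^2,\qquad V_m=\sum_{k=t_{m-1}}^{t_m-1}\Delta(U_k,U_{k+1}).
\]
By Lemma \ref{construction}(i), we will have $\sum_{m\ge2}V_m\le V$.

At the start of phase $m$, write $t=t_{m-1}$, and let $z$ be the projection of $x_t$ onto $Z_{m-1}$ for $\|\cdot\|_{N_t}$. By Lemma \ref{normalized}(ii), we can choose a unit vector $e_m\perp z,e_1,\dots,e_{m-1}$ with
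\begin{equation}\label{direction}
\|e_m\|_{N_t}^2\le1+\zeta_m,\qquad\|e_m\|_{N_t^{-1}}^2\le1+\zeta_m .
\end{equation}
Define $s_m\ge0$ by $s_m^2=(1+\zeta_m)(\delta^2-\rho_{m-1})_+$. For $z'\in Z_m$ we have
\[
s_m^2=\langle z'-z,e_m\rangle^2\le(1+\zeta_m)\|z'-z\|_{N_t}^2 .
\]
Since $Z_m$ lies in the affine space $Z_{m-1}$, Pythagoras' theorem gives $\|x_t-z'\|_{N_t}^2=\rho_{m-1}+\|z'-z\|_{N_t}^2\ge\delta^2$. Thus $d_{N_t}(x_t,Z_m)^2\ge\delta^2$.

During the phase, Lemmas \ref{normalized}(i) and \ref{construction}(ii), with $\sigma(U_k)\le\mu$, give
\[
d_{N_{k+1}}(x_{k+1},Z_m)^2\ge\exp(-\Delta(U_k,U_{k+1}))\,d_{N_k}(x_k,Z_m)^2-\mu\ell_k .
\]
Hence
\begin{equation}\label{rho}
\rho_m\ge\exp(-V_m)\delta^2-\mu c\zeta_{m-1}^2\qquad(m\ge2).
\end{equation}
It follows that $s_{m+1}^2\le(1+\zeta)(V_m\delta^2+\mu c\zeta_{m-1}^2)$ for $m\ge2$. Also $s_1^2\le\zeta^2$ and $s_2^2\le(1+\zeta)\delta^2$. By (\ref{zeta}), $\sum_ms_m^2\le R^2$. So Lemma \ref{construction}(iii) provides a convex minimization problem with $d(x_0,\Omega)\le R$ on which the rule generates $\{x_k\}$.

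It remains to return to the original norm. By Lemma \ref{construction}(i), there are $z_m\in Z_m$ and $r_m\ge0$ with $\|x_{t_m}-z_m-r_me_m\|\le\zeta_m$. Using (\ref{direction}), Lemma \ref{normalized}(i) and $N_k\preceq(\mu/\alpha)I$, we obtain
\[
\sqrt{\rho_m}\le r_m\big(\exp(V_m)(1+\zeta_m)\big)^{1/2}+(\mu/\alpha)^{1/2}\zeta_m .
\]
Since $V_m\to0$, this and (\ref{rho}) imply $\liminf_mr_m\ge\delta$. Finally, $d(x_{t_m},\Omega)\ge d(x_{t_m},Z_m)\ge r_m-\zeta_m$. Thus $\limsup_kd(x_k,\Omega)\ge\delta$, and $\delta<R/\sqrt{1+V}$ was arbitrary.
\end{proof}

Infinite variation is not enough by itself. The metrics must also respond to the iterates.

\begin{theorem}\label{oblivious}
Let $\{U_k\}$, $\{\gamma_k\}$ and $\{\lambda_k\}$ be fixed sequences satisfying (\ref{metric-condition}), (\ref{range}) and $\inf_k\lambda_k\gamma_k>0$. Then there is a convex function $f$, with a minimizer and a $\beta$-cocoercive gradient, such that the iterates (\ref{algorithm}) for $A=0$ and $B=\nabla f$ do not converge strongly.
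\end{theorem}

\begin{proof}
The sequences form an admissible rule. Fix an orthonormal sequence $\{e_m\}$, and let $G_{m,k}$ be the matrix $(\langle U_ke_i,e_j\rangle)_{i,j\le m}$. Minimizing $\|u\|_{W_k}^2$ under $m$ linear constraints gives
\[
d_{W_k}(x,Z_m)^2=\langle G_{m,k}^{-1}y,y\rangle,\qquad y=(\langle x,e_i\rangle-s_i)_{i\le m}.
\]
By (\ref{metric-condition}), the matrices $G_{m,k+1}-G_{m,k}+\eta_k\mu I$ are positive semidefinite. For fixed $m$, their traces are summable by telescoping, and hence so are their norms. Therefore $\nu_{m,k}=\|G_{m,k+1}-G_{m,k}\|/\alpha$ is summable over $k$. Since $G_{m,k+1}\preceq(1+\nu_{m,k})G_{m,k}$,
\begin{equation}\label{compression}
d_{W_{k+1}}(x,Z_m)^2\ge\exp(-\nu_{m,k})\,d_{W_k}(x,Z_m)^2 .
\end{equation}

Put $\nu=1+\sum_k\nu_{2,k}$, and choose $\zeta\in(0,1)$ with $\kappa:=\exp(-\nu)/\mu-c\zeta^2>0$. Apply Lemma \ref{construction} with $s_2=1$ and $s_m=0$ for $m\ge3$. In phase $m$, require $t_m$ to be so large that $\sum_{k\ge t_m}\nu_{m+1,k}\le2^{-m}$. Initially $d_{W_0}(x_0,Z_2)^2\ge1/\mu$, and passing from $Z_m$ to $Z_{m+1}$ does not decrease distances. Thus (\ref{compression}) and Lemma \ref{construction}(ii) give $d_{W_{t_m}}(x_{t_m},Z_m)^2\ge\kappa$ for all $m\ge2$.

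For the function $f$ of Lemma \ref{construction}(iii), we conclude that $d(x_{t_m},\Omega)^2\ge\alpha\kappa$. On the other hand, a strong limit of $\{x_k\}$ would lie in $\Omega$, because $\|x_{k+1}-x_k\|\ge\underline h\alpha\|\nabla f(x_k)\|$. So no strong limit exists.
\end{proof}

Theorems \ref{strong} and \ref{minimax} together settle how small the updates may be.

\begin{corollary}\label{dichotomy}
For a sequence $\{\varepsilon_k\}\subset[0,1]$, the following are equivalent:

\noindent\emph{(i)} some admissible rule satisfies $\|U_{k+1}-U_k\|\le\varepsilon_k$ in every run and makes $\{x_k\}$ converge strongly to a solution of every solvable problem (\ref{problem});

\noindent\emph{(ii)} $\sum_k\varepsilon_k=+\infty$.
\end{corollary}

\begin{proof}
If (ii) holds, apply Theorem \ref{strong} with rank-one updates, $\bar U_k=I$, $\theta=1$, $\gamma_k=\beta$ and $\lambda_k=1$. Then $\|U_{k+1}-U_k\|=\|U_{k+1}D_kU_k\|\le\varepsilon_k$.

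If (ii) fails, (\ref{delta-norm}) shows that every admissible rule obeying the bound belongs to $\mathcal R_V$, with $V=(2/\alpha)\sum_k\varepsilon_k$. Theorem \ref{minimax} then excludes (i).
\end{proof}

\begin{remark}
The rule used in this proof satisfies the hypothesis (\ref{pointwise}) of \cite{CTZ} in every run, by Theorem \ref{strong}(iii). It therefore matters that (\ref{pointwise}) is a pointwise condition. It leaves room to force strong convergence, whereas a prescribed summable bound in operator norm does not.
\end{remark}

\section{Applications}

In this section $U_k=(I+S_k)^{-1}$, where $S_k$ is obtained from the iterates by (\ref{level})--(\ref{correction}) with $\varepsilon_k=1$ and any $\theta>0$. Thus $(1+\theta)^{-1}I\preceq U_k\preceq I$. The starting point is arbitrary.

\subsection{Application to fixed point problems}

The Krasnosel'ski\u{\i}--Mann iteration becomes strongly convergent when its relaxation parameter is multiplied by $U_k$.

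\begin{theorem}\label{mann}
Let $T:H\to H$ be nonexpansive and have a fixed point. Let $\{h_k\}\subset(0,1)$ satisfy $\sum_kh_k(1-h_k)=+\infty$. Then the sequence
\[
x_{k+1}=x_k+h_kU_k(Tx_k-x_k)
\]
converges strongly to a fixed point of $T$.
\end{theorem}

\begin{proof}
Take $A=0$ and $B=I-T$, which is $\frac12$-cocoercive. Put $\gamma_k=(1+h_k)/2<1$ and $\lambda_k=h_k/\gamma_k$. Then
\[
\gamma_k^2\omega_k=h_k\big(1-h_k-(1-\gamma_k)^2\big)\ge\tfrac34h_k(1-h_k)>0 .
\]
So (\ref{range}) and (\ref{divergence}) hold for $\bar U_k=I$, and Theorem \ref{strong} applies.
\end{proof}

\begin{remark}
One may take for $T$ the forward-backward operator $J_{\gamma A}(I-\gamma B)$ with $0<\gamma<2\beta$, or the Douglas--Rachford operator. In this form strong convergence is obtained with resolvents in the original metric only.
\end{remark}

\subsection{Application to variational inequality and split feasibility problems}

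Let $C\subset H$ be nonempty, closed and convex. We look for $x\in C$ such that
\begin{equation}\label{vip}
\langle Bx,y-x\rangle\ge0\quad\text{for all }y\in C .
\end{equation}
Denote by $P_C^{W}$ the projection onto $C$ for $\|\cdot\|_W$, and put $P_C=P_C^I$.

\begin{theorem}\label{vip-theorem}
Suppose that (\ref{vip}) has a solution, and let $0<\gamma<2\beta$ and $0<\lambda<2-\gamma/(2\beta)$. Then the sequence
\[
x_{k+1}=x_k+\lambda\big(P_C^{W_k}(x_k-\gamma U_kBx_k)-x_k\big)
\]
converges strongly to a solution. If $H=\ell^2$, the set $C$ is defined by bounds on the individual coordinates, and diagonal updates are used, then $P_C^{W_k}=P_C$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{strong} with $A$ the normal cone operator of $C$. In the last case, both projections clip each coordinate to its interval.
\end{proof}

The split feasibility problem asks for $x\in C$ with $Lx\in C'$. Here $L\ne0$ is a bounded linear operator into another Hilbert space, and $C'$ is closed and convex. When it is solvable, it is equivalent to (\ref{vip}) with $B=L^*(I-P_{C'})L$, which is $\|L\|^{-2}$-cocoercive. Theorem \ref{vip-theorem} thus gives a strongly convergent variable metric form of the CQ algorithm \cite{Byrne}. For a positivity constraint in $\ell^2$, the only change to that algorithm is a diagonal scaling of the gradient by factors in $[(1+\theta)^{-1},1]$.

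\section{Conclusions}

The usual hypotheses on the variable metric forward-backward splitting algorithm leave enough freedom to make it converge strongly on every solvable problem. In infinite dimension, the metrics must adapt to the run, and their variation cannot be bounded in advance. A bound $V$ on the variation leaves an optimal worst-case limiting error of exactly $R/\sqrt{1+V}$. Our convergence theorem gives no rate, and our lower bounds concern deterministic rules which see $B$ only at the iterates. We have not determined whether randomized rules can improve on $R/\sqrt{1+V}$.

\end{document}
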